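\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MW}{\mathit{MWISE}}

\title{Best possible rates for semi-recursive kernel regression estimators with two stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textit{Abstract}: The semi-recursive regression estimator of \citet{Sla16} updates its numerator and its denominator with two stepsizes. With the best equal stepsizes, its weighted integrated risk is $1.06$ times that of the Nadaraya--Watson estimator, and both are of order $n^{-4/5}$. The comparison for unequal stepsizes was left open. We determine the rates that unequal stepsizes can reach. We take a symmetric nonnegative kernel with a fourth moment, deterministic regular stepsizes and bandwidths, a positive $C^2$ design density $f$ with convex tails, and a bounded nonconstant $C^2$ regression function $r$ observed with noise. We prove that the risk is never $o(n^{-8/9})$, even along a subsequence. We then construct a nonparametric class of models on which one of Slaoui's own pairs of stepsizes attains $n^{-8/9}$, which is the minimax rate of that class. When $f$ and $rf$ have four bounded derivatives, we find the best exponent of every model. It is $\min\{8/9,\,4\lambda/(5\lambda-1)\}$ if $(rf)''=\lambda rf''$ for some $\lambda>0$, and $4/5$ otherwise.

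\medskip
\noindent\textit{Key words and phrases:} Nonparametric regression; Stochastic approximation algorithm; Lower bounds; Sturm--Liouville problem.\\
{\bf Mathematics Subject Classification (2020)} Primary 62G08, 62L20. Secondary 34B24.

\section{Introduction}

Consider a stream $(X_1,Y_1),(X_2,Y_2),\ldots$ of independent copies of a real pair $(X,Y)$. We write $f$ for the density of $X$, and we set $r(x)=\E[Y|X=x]$, $\sigma^2(x)=\Var[Y|X=x]$ and $a=rf$. Given a kernel $K$, let $K_h(z)=h^{-1}K(z/h)$. \citet{Sla16} estimates $a$ and $f$ by the two algorithms
\begin{align*}
a_n(x)&=(1-\beta_n)a_{n-1}(x)+\beta_nY_nK_{h_n}(x-X_n),\\
f_n(x)&=(1-\gamma_n)f_{n-1}(x)+\gamma_nK_{h_n}(x-X_n),
\end{align*}
started at $a_0=f_0=0$; the second one is due to \citet{Mok09}. The semi-recursive estimator is $r_n=a_n/f_n$, with $r_n=0$ where $f_n=0$. Its risk is the Mean Weighted Integrated Squared Error
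\[
\MW[r_n]=\E\int_\R\left[r_n(x)-r(x)\right]^2f^3(x)\,dx .
\]
For $\beta_n=\gamma_n=n^{-1}$ and the best bandwidth, Slaoui finds $1.06$ times the risk of the estimator $\widetilde r_n$ of \citet{Nad64} and \citet{Wat64}. He also proposes two pairs of unequal stepsizes. These often do best in his simulations, but he notes that his formulas do not rank them against $\widetilde r_n$.

The efficiency of online smoothers has since been studied by \citet{Kon19}, who optimize the bandwidth and the updating scheme, and by \citet{Yan21}, who approach the offline risk by storing statistics for several bandwidths. These results concern the constant in front of the usual rate. The closest work on quotients is that of \citet{Com21}. They give the numerator and the denominator of $\widetilde r_n$ separate bandwidths and bound the risk of the quotient in terms of the sum of the two risks, so their bound does not detect a cancellation between the two biases. The idea of cancelling biases by combining two amounts of smoothing is classical for densities \citep{Sch77,Ter80}, and \citet{Ara13} analyse it for the difference of two estimators at given points. In the present problem the stepsizes do not depend on $x$, and a cancellation has to take place on the whole line at once.

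Our first aim is to find out how far such a cancellation can go. Under the assumptions of Section~\ref{sec:main}, which include convexity of $f$ in its tails, we show that the rate $n^{-4/5}$ can be beaten only if
\begin{equation}\label{eq:SL}
(rf)''=\lambda\,rf''\quad\text{on }\R
\end{equation}
for some $\lambda>1$, and that the rate $n^{-8/9}$ can never be beaten. The second fact is the main lower bound of the paper, and it does not follow from a Taylor expansion. Cancelling the terms of orders $h_n^2$ and $h_n^4$ imposes two differential equations on the two functions $f$ and $r$, and this system has many local solutions. It even has an extra free parameter, because the stepsizes may carry corrections of relative size $h_n^2$. We prove that none of these local solutions extends to an admissible model on $\R$.

Our second aim is to show that the bound is attained. For each $r$ in a dense subset of $C_0(\R)$ we construct a design under which one fixed choice of stepsizes and bandwidth gives the rate $n^{-8/9}$, while $\widetilde r_n$ with the same kernel cannot do better than $n^{-4/5}$.

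Section~\ref{sec:main} contains the assumptions and the results. Section~\ref{sec:app} applies them to the stepsizes and to the normal design used by \citet{Sla16}, and Section~\ref{sec:conc} concludes. The proofs are collected in Appendix~\ref{sec:proofs}.

\section{Assumptions and main results}\label{sec:main}

We use the regularly varying sequences of \citet{Gal73}.

\begin{defi}
A nonrandom positive sequence $(v_n)$ belongs to $\mathcal{GS}(s)$ if $n[1-v_{n-1}/v_n]\to s$.
\end{defi}

Our assumptions are as follows.
\begin{description}
\item[(A1)] $K$ is a bounded even probability density, and $\int z^4K(z)\,dz<\infty$.
\item[(A2)] $i)$ The stepsizes are nonrandom. They lie in $]0,1]$ for $n=1$ and in $]0,1[$ for $n\ge2$. Moreover $n\beta_n\to\beta_0\in\,]0,\infty]$ and $n\gamma_n\to\gamma_0\in\,]0,\infty]$.\\
$ii)$ $(h_n)\in\mathcal{GS}(-\alpha)$ with $\alpha\in\,]0,1[$.\\
$iii)$ $\beta_n\to0$ and $\gamma_n/h_n\to0$.
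\item[(A3)] $i)$ $f$ is positive and $r$ is not constant. The functions $f$ and $a$ are $C^2$, and their derivatives of orders $0,1,2$ are bounded.\\
$ii)$ $\E[Y^2|X=x]$ is bounded, and $\sigma^2$ is continuous and not identically zero.\\
$iii)$ There is $T>0$ such that $f''(x)\ge0$ for $|x|\ge T$.
\item[(A4)] $f$ and $a$ are $C^4$, with bounded derivatives up to order $4$.
\end{description}
A triple $(\gamma_n,\beta_n,h_n)$ satisfying (A2) is called a \emph{tuning}. All the sequences allowed by \citet{Sla16} are tunings, provided the stepsizes stay in the stated range. Assumption (A3)$(iii)$ holds for the normal, logistic and Student densities and for their finite mixtures. Assumption (A4) is needed only for upper bounds. Following \citet{Sla16}, we set
\begin{gather*}
R(K)=\int K^2,\qquad \mu_j=\int z^jK(z)\,dz,\qquad \Theta(K)=R(K)^{4/5}\mu_2^{2/5},\\
I_1=\int (a'')^2f,\qquad I_2=\int a''f''rf,\qquad I_3=\int (f'')^2r^2f,\qquad I_5=\int r^2f^2 ,
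\end{gather*}
and we write $\Sigma=\int\sigma^2f^2$ for his $I_4-I_5$. We begin with the lower bound.

\begin{theor}[Lower bound for every model and every tuning]\label{th:lower}
Under (A1)--(A3),
\[
\liminf_{n\to\infty}n^{8/9}\MW[r_n]>0 .
\]
\end{theor}

\begin{defi}
The model is \emph{spectral}, with eigenvalue $\lambda$, if \eqref{eq:SL} holds for some $\lambda>0$.
\end{defi}

In a spectral model, $a$ is an eigenfunction of the Sturm--Liouville problem $y''=\lambda(f''/f)y$. The eigenvalue is unique, and we shall see that it exceeds $1$. The next theorem shows that it determines the best exponent of the model, defined by
\[
e^*=\sup_{\text{tunings}}\ \limsup_{n\to\infty}\frac{-\log\MW[r_n]}{\log n}.
\]

\begin{theor}[Best exponent]\label{th:exp}
Assume (A1), (A3) and (A4).
\begin{enumerate}
\item If the model is not spectral, then $e^*=4/5$. Every tuning satisfies $\liminf n^{4/5}\MW[r_n]>0$, and some tuning gives $\MW[r_n]=O(n^{-4/5})$.
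\item If the model is spectral with eigenvalue $\lambda$, then $\lambda>1$ and
\[
e^*=\min\left\{\frac89,\ \frac{4\lambda}{5\lambda-1}\right\}>\frac45 .
\]
For each $s<e^*$ some tuning gives $\MW[r_n]=O(n^{-s})$. If $\lambda<2$, some tuning gives $\MW[r_n]=O(n^{-8/9})$.
\end{enumerate}
\end{theor}

We now construct spectral models. Let $\mathcal R$ be the set of $C^4$ functions $r$ with the following properties: $r$ has finitely many zeros and at least one; $r$ is affine near each zero; and $e^{|x|}r(x)$ is constant near $+\infty$ and near $-\infty$. This set is dense in $C_0(\R)$ for the uniform norm, as one sees by smoothing the corners of broken lines continued by exponential tails.

\begin{prop}[Construction of the design]\label{prop:design}
For every $r\in\mathcal R$ and every $\lambda\in\,]1,5/3[$ there is a density $f$ for which (A3)$(i)$, (A3)$(iii)$, (A4) and \eqref{eq:SL} hold.
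\end{prop}

We write $f^{[r]}$ for the density that the proof produces when $\lambda=28/27$. To define a class of models, fix $\bar r\in\mathcal R$ whose only zero is $0$ and which is positive on $]0,\infty[$, and fix $0<\eta\le\frac12\min_{[1,2]}\bar r$. The class $\mathcal M$ consists of the models $Y=r(X)+\epsilon$ in which $r-\bar r$ is a $C^4$ function supported in $[1,2]$ whose derivatives of orders $0,\ldots,4$ are bounded by $\eta$, the density of $X$ is $f^{[r]}$, and $\epsilon\sim\mathcal N(0,1)$ is independent of $X$.

\begin{theor}[The lower bound is attained]\label{th:example}
Assume (A1), and take $(\gamma_n,\beta_n)=((1-\alpha)n^{-1},n^{-1})$ and $h_n=n^{-\alpha}$, with $\alpha=1/9$.
\begin{enumerate}
\item If $r\in\mathcal R$, $f=f^{[r]}$ and (A3)$(ii)$ holds, then $\MW[r_n]\asymp n^{-8/9}$.
\item With the infimum taken over all estimators $\widehat r$ based on $n$ observations,
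\[
\sup_{\mathcal M}\MW[r_n]\ \asymp\ \inf_{\widehat r}\sup_{\mathcal M}\MW[\widehat r\,]\ \asymp\ n^{-8/9}.
\]
\end{enumerate}
\end{theor}

Spectral models are exceptional. In the other models, the distance to equation \eqref{eq:SL} limits the gain in the constant. Set
\[
\Delta(\lambda)=\int(a''-\lambda rf'')^2f=I_1-2\lambda I_2+\lambda^2I_3,\qquad \Delta_*=\inf_{\lambda>0}\Delta(\lambda).
\]
The optimal constant of $\widetilde r_n$ is $C_{NW}=\frac54\Theta(K)\Sigma^{4/5}\Delta(1)^{1/5}$. It is positive, because $1$ is not an eigenvalue, and it satisfies the classical bound
\begin{equation}\label{eq:NW}
\liminf n^{4/5}\MW[\widetilde r_n]\ge C_{NW}\qquad\text{whenever }h_n\to0\text{ and }nh_n\to\infty .
\end{equation}
Let $c_0=2^{-4/5}(5/3)^{6/5}\approx1.06$ be the factor obtained by \citet{Sla16}.

\begin{prop}[Best constant]\label{prop:const}
Assume (A1), (A3) and $I_3>0$.
\begin{enumerate}
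\item Every tuning satisfies $\liminf n^{4/5}\MW[r_n]\ge c_0\left(\Delta_*/\Delta(1)\right)^{1/5}C_{NW}$.
\item Assume also (A4). Let $\gamma_0\in\,]2/5,1]$ and $\lambda=3\gamma_0/(5\gamma_0-2)$, and suppose that $\Delta(\lambda)>0$. For a suitable $h_1>0$, the tuning $(\gamma_0n^{-1},n^{-1},h_1n^{-1/5})$ satisfies
\[
\limsup n^{4/5}\MW[r_n]\le c_0\left(\frac{\Delta(\lambda)}{\Delta(1)}\right)^{1/5}\left(1+d\,\frac{I_5}{\Sigma}\right)^{4/5}C_{NW},
\]
where $d=\dfrac{(1-\gamma_0)^2(15\gamma_0-2)}{(5\gamma_0+1)(5\gamma_0-2)}$.
\end{enumerate}
\end{prop}

If $I_2\ge I_3$ and $\Delta_*>0$, we may take $\lambda=I_2/I_3$ in Part 2. The ratio of the two bounds then tends to $1$ as the noise level $\Sigma$ tends to infinity.

\section{Applications}\label{sec:app}

\subsection{The four recursive estimators}

\citet{Sla16} gives the names \texttt{Recursive 1}, \texttt{2}, \texttt{3} and \texttt{4} to the choices $(n\gamma_n,n\beta_n)=(1,1)$, $(1,1-\alpha)$, $(1-\alpha,1)$ and $(1-\alpha,1-\alpha)$. Theorem~\ref{th:example} and \eqref{eq:NW} show that \texttt{Recursive 3} can improve on $\widetilde r_n$ by a factor of order $n^{4/45}$. It is the only one of the four that can change the rate.

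\begin{coro}\label{cor:four}
Under (A1)--(A3), \texttt{Recursive 1}, \texttt{2} and \texttt{4} satisfy $\liminf n^{4/5}\MW[r_n]>0$.
\end{coro}

\subsection{The normal design}

The simulations of \citet{Sla16} use $X\sim\mathcal N(0,1)$. For this design the spectral models can be listed. Let $H_j$ denote the Hermite polynomials for the weight $e^{-y^2}$.

\begin{coro}\label{cor:normal}
Assume (A1), (A3), (A4) and $X\sim\mathcal N(0,1)$. If $r(x)$ is a multiple of $H_j(\sqrt{2j+1}\,x)e^{-jx^2}$ for some $j\ge1$, then $e^*=(2j+1)^2/(5j^2+5j+1)$. For every other $r$ we have $e^*=4/5$. The largest exponent is $9/11$, and it occurs only for the multiples of $xe^{-x^2}$.
\end{coro}

The same function $r(x)=xe^{-x^2}$ reaches the exponent $8/9$ under the bimodal design $f(x)=C(13+70x^2)e^{-5x^2/2}$. Indeed, with $P(x)=3-57x^2+70x^4$, we have $f''=25CPe^{-5x^2/2}$ and $a''=49CxPe^{-7x^2/2}$, so that $\lambda=49/25<2$.

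The model $r(x)=\cos x$, $X\sim\mathcal N(0,1)$ of \citet{Sla16} is not spectral. Gaussian integration shows that $\Delta(1+s)$ is proportional to
\[
\Big(\frac76-\frac{11}{18}e^{-2/3}\Big)-2s\Big(\frac13+\frac7{27}e^{-2/3}\Big)+s^2\Big(\frac13+\frac{35}{81}e^{-2/3}\Big).
\]
For a constant error variance $\sigma^2$ we also have $I_5/\Sigma=(1+e^{-1})/(2\sigma^2)$. By Proposition~\ref{prop:const}, no tuning has a constant below $0.937\,C_{NW}$, whereas $\gamma_0=3/5$ gives at most $0.938\,(1+0.192/\sigma^2)^{4/5}C_{NW}$. In this model the semi-recursive estimator therefore beats the nonrecursive one when $\sigma^2\ge5/2$.

\subsection{Sequences that violate (A2)}

Theorem~\ref{th:lower} requires some restriction on the sequences. Let $K$ and $f$ be the standard normal density, let $r(x)=xe^{-3x^2/8}$, and let the errors be $\mathcal N(0,1)$. Take
\[
(\gamma_n,\beta_n,h_n^2)=\Big(0,\frac2{n+1},\frac47\Big)\ \text{ for odd }n,\qquad
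(\gamma_n,\beta_n,h_n^2)=\Big(\frac2n,0,7\Big)\ \text{ for even }n .
\]
For $n\ge2$, $a_n(x)$ and $f_n(x)$ are plain averages, with means $(16\pi)^{-1/2}xe^{-7x^2/16}$ and $(16\pi)^{-1/2}e^{-x^2/16}$. Hence $a_n-rf_n$ is centred, and its fourth moment is $O(n^{-2})$ uniformly in $x$. Jensen's inequality gives $\E f_n^{-4}(x)\le\E K_{\sqrt7}^{-4}(x-X)=Ce^{2x^2/3}$. By the Cauchy--Schwarz inequality, $\E[r_n(x)-r(x)]^2\le C'n^{-1}e^{x^2/3}$, and so $\MW[r_n]=O(n^{-1})$.

\section{Conclusion}\label{sec:conc}

Under (A1)--(A3), a second stepsize can remove the leading term of the bias, but it cannot take the risk below the order $n^{-8/9}$. That order is attained, and it is minimax over a nonparametric class. Under (A4), the best exponent of each model is an explicit function of one eigenvalue.

The tunings in Theorem~\ref{th:exp} and Proposition~\ref{prop:const} depend on the model, and we have not studied how to select them from the data. We also leave open the best rate for designs whose second derivative changes sign arbitrarily far out in the tails.

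\appendix
\section{Proofs}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. We use the notation
\begin{gather*}
p_{n,k}=\beta_k\prod_{j=k+1}^n(1-\beta_j),\qquad q_{n,k}=\gamma_k\prod_{j=k+1}^n(1-\gamma_j),\qquad \varepsilon_n=p_{n,1}+q_{n,1},\\
M_n(s)=\sum_{k=1}^np_{n,k}h_k^s,\qquad N_n(s)=\sum_{k=1}^nq_{n,k}h_k^s,\qquad \tau=\frac{2\alpha}{\beta_0},\qquad\rho=\frac{2\alpha}{\gamma_0},\\
D_n(x)=a_n(x)-r(x)f_n(x)=\sum_{k=1}^n\big(p_{n,k}Y_k-q_{n,k}r(x)\big)K_{h_k}(x-X_k),\qquad b_n=\E D_n .
\end{gather*}
All the weights are positive, so $a_n=0$ wherever $f_n=0$. Thus $D_n=f_n(r_n-r)$ in all cases. We have $\varepsilon_n\to0$. The numbers $1-\sum_kp_{n,k}$ and $1-\sum_kq_{n,k}$ are nonnegative and $O(\varepsilon_n)$, and so are $p_{n,k}$ and $q_{n,k}$ for each fixed $k$. By (A2)$(ii)$, $h_n=n^{-\alpha+o(1)}$, and $h_{\lceil nt\rceil}/h_n\to t^{-\alpha}$ locally uniformly in $t\in\,]0,1]$.

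The first assertion of the following lemma is a variant of Lemma 1 of \citet{Sla16}.

\begin{lemma}\label{L:weights}
For $s>0$, $h_n^s/M_n(s)\to\max\{1-s\alpha/\beta_0,0\}$. Moreover, $\log p_{n,1}/\log n\to-\beta_0$ and $M_n(4)=O(h_n^3+\varepsilon_n)$. The same holds with $(N_n,q,\gamma_0)$ in place of $(M_n,p,\beta_0)$.
\end{lemma}

\begin{proof}
The sequence $z_n=M_n(s)/h_n^s$ satisfies
\[
z_n=(1-\beta_n)(h_{n-1}/h_n)^sz_{n-1}+\beta_n=\big[1-(1-s\alpha/\beta_0+o(1))\beta_n\big]z_{n-1}+\beta_n .
\]
Since $\beta_n\to0$ and $\sum\beta_n=\infty$, the solutions of $y_n=(1-\delta\beta_n)y_{n-1}+\beta_n$ tend to $1/\delta$ for every $\delta>0$. The first assertion follows by comparison. The second follows by summing $\log(1-\beta_j)$.

If $\beta_0>3\alpha$, then $M_n(4)\le CM_n(3)=O(h_n^3)$. Otherwise $p_{n,k}h_k^4/p_{n,1}=\beta_kh_k^4/p_{k,1}=k^{\beta_0-1-4\alpha+o(1)}$ is summable, and $M_n(4)=O(p_{n,1})$.
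\end{proof}

Section~\ref{sec:risk} bounds the risk of the quotient, and Section~\ref{sec:ode} studies the differential equations. The results of Sections~\ref{sec:main} and~\ref{sec:app} are then proved in order.

\subsection{Bounds on the risk}\label{sec:risk}

\begin{lemma}\label{L:lower}
Under (A1)--(A3), for all large $n$,
\[
\MW[r_n]\ge c\Big(\int b_n^2f^3+\frac1{nh_n}+\varepsilon_n^2\Big).
\]
\end{lemma}

\begin{proof}
Let $\zeta_n=\max_{k\le n}q_{n,k}/h_k$. We have $\zeta_n\to0$, because $q_{n,k}\le\gamma_k=o(h_k)$ and $q_{n,k}\to0$ for fixed $k$. Also $\E f_n\le\|f\|_\infty$, $\E f_n\to f$ pointwise, and $\Var f_n\le C\zeta_n$. Hence $\E f_n^2$ is uniformly bounded and tends to $f^2$.

Given $X_1,\ldots,X_n$, let $\bar D_n$ be the conditional mean of $D_n$, and let
\[
S_n=\sum_kp_{n,k}^2\sigma^2(X_k)K_{h_k}^2(x-X_k)
\]
be its conditional variance. With $0/0=0$, we have $\E(r_n-r)^2\ge\E[\bar D_n^2/f_n^2]+\E[S_n/f_n^2]$. By independence, $\E[S_nf_n]\le\E S_n\,(\E f_n+\|K\|_\infty\zeta_n)$. Apply the Cauchy--Schwarz inequality to the first term, and Jensen's inequality under the law $S_n\,d\mathbb P/\E S_n$ to the second. This gives
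\begin{equation}\label{eq:point}
\E(r_n-r)^2\ge\frac{b_n^2}{\E f_n^2}+\frac{\E S_n}{(\E f_n+\|K\|_\infty\zeta_n)^2}.
\end{equation}
The first term yields the bound $c\int b_n^2f^3$.

For the second term, note that $h\,\E[\sigma^2(X)K_h^2(x-X)]\to R(K)\sigma^2(x)f(x)$ as $h\to0$. If $\beta_0<\infty$, then $np_{n,\lceil nt\rceil}\to\beta_0t^{\beta_0-1}$. Fatou's lemma, first in $t$ and then in $x$, gives
\begin{equation}\label{eq:var}
\liminf nh_n\int\frac{f^3\,\E S_n}{(\E f_n+\|K\|_\infty\zeta_n)^2}\ge vR(K)\Sigma,\qquad v=\int_0^1\beta_0^2t^{2\beta_0-2+\alpha}dt>0.
\end{equation}
If $\beta_0=\infty$, then \eqref{eq:var} holds with $v=\infty$. Indeed, for $0<\delta<1/2$ the weights $p_{n,k}$ with $k>(1-\delta)n$ have a sum tending to $1$. By the Cauchy--Schwarz inequality, the sum of $p_{n,k}^2/h_k$ over these $k$ is then eventually at least $c/(\delta nh_n)$, with $c$ independent of $\delta$.

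It remains to obtain $\varepsilon_n^2$. Let $\xi_{p,q}(x)=(pY_1-qr(x))K_{h_1}(x-X_1)$, and let $\xi'_{p,q}$ be the same function of an independent copy of $(X_1,Y_1)$. For $(p,q)=(p_{n,1},q_{n,1})$, the variable $D_n-\xi_{p,q}$ is independent of $\xi_{p,q}$. Therefore
\[
\tfrac14\big(\E|\xi_{p,q}-\xi'_{p,q}|\big)^2\le(\E|D_n|)^2\le\E f_n^2\;\E(r_n-r)^2 .
\]
So it suffices to show that the seminorm $(p,q)\mapsto\{\int(\E|\xi_{p,q}-\xi'_{p,q}|)^2f^3\}^{1/2}$ on $\R^2$ is a norm. If it vanishes at $(p,q)$, then $\xi_{p,q}(x)$ is degenerate for almost every $x$. Since $\int\E\Var[\xi_{p,q}(x)|X_1]\,dx=p^2R(K)\E\sigma^2(X)/h_1$, we get $p=0$. Since $f>0$, the variable $K_{h_1}(x-X_1)$ is not degenerate. As $r\not\equiv0$, we get $q=0$.
\end{proof}

We write $\mathcal E_n(s)$ for any quantity such that, for every $\delta>0$, there is $C_\delta$ with $|\mathcal E_n(s)|\le\delta(M_n(s)+N_n(s))+C_\delta\varepsilon_n$ for all $n$. Integration against a test function allows an expansion of the bias to order four, although only two derivatives are assumed.

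\begin{lemma}\label{L:bias}
Under (A1)--(A3), for each $x\in\R$ and each $\phi\in C_c^\infty(\R)$,
\begin{align}
b_n(x)&=\frac{\mu_2}2\big[M_n(2)a''(x)-N_n(2)r(x)f''(x)\big]+\mathcal E_n(2),\label{eq:b2}\\
\int b_n\phi&=\frac{\mu_2}2\Big[M_n(2)\int a''\phi-N_n(2)\int rf''\phi\Big]\nonumber\\
&\qquad+\frac{\mu_4}{24}\Big[M_n(4)\int a''\phi''-N_n(4)\int f''(r\phi)''\Big]+\mathcal E_n(4).\label{eq:b4}
\end{align}
\end{lemma}

\begin{proof}
We have $b_n=\sum_kp_{n,k}K_{h_k}*a-r\sum_kq_{n,k}K_{h_k}*f$. The function $\psi(y)=\int r(x)\phi(x)f(x-y)\,dx$ satisfies $\psi''(y)=\int(r\phi)(x+y)f''(x)\,dx$. Since $r\phi\in C_c^2$, the function $\psi$ is $C^4$ with bounded derivatives, and $\psi^{(4)}(0)=\int f''(r\phi)''$. By (A1) and dominated convergence, as $h\to0$,
\[
\int r\phi\,(K_h*f)=\int\psi(hz)K(z)\,dz=\psi(0)+\frac{\mu_2}2h^2\psi''(0)+\frac{\mu_4}{24}h^4\psi^{(4)}(0)+o(h^4).
\]
The same expansion holds with $(\phi,a)$ in place of $(r\phi,f)$, and it has the same constant term. Summing over $k$ gives \eqref{eq:b4}, because the constant terms and any fixed number of initial remainders contribute $O(\varepsilon_n)$. Formula \eqref{eq:b2} follows in the same way from the second order expansions of $K_h*a(x)$ and $K_h*f(x)$.
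\end{proof}

\begin{lemma}\label{L:upper}
Assume (A1)--(A4). Let $h_n=h_1n^{-\alpha}$, and let $\beta_n=\beta_0/n$ and $\gamma_n=\gamma_0/n$ for large $n$, where $2\alpha<\gamma_0\le\beta_0<\infty$. Then, uniformly in $x$,
\begin{align}
f^2\,\E(r_n-r)^2&\le C\Big(b_n^2+n^{-2\gamma_0}\sum_{k\le n}k^{2\gamma_0-2+\alpha}\Big),\label{eq:up1}\\
b_n&=\frac{\mu_2h_n^2}2\Big(\frac{a''}{1-\tau}-\frac{rf''}{1-\rho}\Big)+O\Big(n^{-1}+n^{-\gamma_0}\sum_{k\le n}k^{\gamma_0-1-4\alpha}\Big).\label{eq:up2}
\end{align}
\end{lemma}

\begin{proof}
Uniformly in $k\le n$ we have $p_{n,k}=\beta_0n^{-\beta_0}k^{\beta_0-1}e^{O(1/k)}$, and likewise for $q_{n,k}$. Hence $p_{n,k}\le Cq_{n,k}$, and
\[
M_n(2)=\frac{h_n^2}{1-\tau}+O(n^{-\beta_0}+n^{-1}),\qquad N_n(2)=\frac{h_n^2}{1-\rho}+O(n^{-\gamma_0}+n^{-1}).
\]
Under (A4), the remainder in \eqref{eq:b2} is $O(N_n(4)+\varepsilon_n)$ uniformly in $x$, since $r$ is bounded. This proves \eqref{eq:up2}.

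By (A3), $f$ is positive, continuous and decreasing in $|x|$ on each tail. So for every $L$ there is $c>0$ such that $f(x-y)\ge cf(x)$ whenever $|y|\le L$ and $xy\ge0$. As $K$ is even and $(h_k)$ is bounded, it follows that $\E f_n\ge cf$.

On the event $\{f_n\ge\E f_n/2\}$ we then have $(r_n-r)^2\le CD_n^2/f^2$. The complementary event depends only on the $X_k$, and its probability is at most $C\Var f_n/f^2$. Since $p_{n,k}\le Cq_{n,k}$, the estimator $r_n$ is a combination of the $Y_k$ with nonnegative coefficients whose sum is at most $C$. Thus
\begin{equation}\label{eq:cond}
\E[(r_n-r)^2|X_1,\ldots,X_n]\le C .
\end{equation}
We obtain $f^2\E(r_n-r)^2\le C(b_n^2+\Var a_n+\Var f_n)$. Both variances are $O(\sum_kq_{n,k}^2/h_k)$, which gives \eqref{eq:up1}.
\end{proof}

\subsection{Spectral models}\label{sec:ode}

In this section (A3) holds and the model is spectral. We set
\[
V=f''/f,\qquad F=f'/f,\qquad G=r'/r,\qquad W=f^2r'=a'f-af'.
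\]
The function $V$ is continuous on $\R$, and
\begin{equation}\label{eq:W}
a''=\lambda Va,\qquad W'=(\lambda-1)afV .
\end{equation}
The hypotheses are invariant under $x\mapsto-x$ and under $r\mapsto-r$.

\begin{lemma}\label{L:tails}
We have $\lambda>1$. The function $r$ has finitely many zeros, all in $]-T,T[$. On $[T,\infty[$ we have $(\lambda-1)F\le G<0$.
\end{lemma}

\begin{proof}
On $[T,\infty[$ the function $f$ is convex, positive and integrable, so $f'<0$ and $f,f'\to0$. As $r$ is bounded, $a\to0$. Moreover $(a^2)''=2(a')^2+2\lambda Va^2\ge0$ there, so $a^2$ is nonincreasing. Now $a$ is a nonzero solution of the linear equation in \eqref{eq:W}, so its zeros are isolated. It follows that $a$ has no zero in $[T,\infty[$. We may assume that it is positive there. It is then convex and decreasing, and $a'\to0$. The left tail is treated in the same way, and the assertion on the zeros follows.

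Next we use the Picone-type identity
\[
(aa'-\lambda a^2F)'=(1-\lambda)(a')^2+\lambda f^2(r')^2 .
\]
The function $aa'-\lambda a^2F=aa'-\lambda raf'$ tends to $0$ at $\pm\infty$. If $\lambda\le1$, this forces $r'\equiv0$, which is excluded. So $\lambda>1$.

Finally, for $x\ge T$ we have $W(x)=-(\lambda-1)\int_x^\infty af''$ and $0<\int_x^\infty af''\le-a(x)f'(x)$. Since $G=W/(af)$, the last assertion follows.
\end{proof}

The next lemma is the global obstruction behind Theorem~\ref{th:lower}. The threshold $4$ also appears in the eigenvalue ratio bound of \citet{Hor03} for strings with a single-barrier density. Here the weight changes sign and may have many wells, and we argue directly.

\begin{lemma}\label{L:rigid}
Suppose that $\lambda\le4$. Let $\omega>0$, $V_0\in\R$ and $0\le m\le2/(\lambda-1)$. Then $V$ is not a $C^2$ solution on $\Omega=\{r\ne0\}$ of
\begin{equation}\label{eq:V}
V''+(2F-mG)V'+\omega V(V-V_0)=0 .
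\end{equation}
\end{lemma}

\begin{proof}
Suppose that it is. With $w=f^2|r|^{-m}$, the equation reads
\begin{equation}\label{eq:wV}
(wV')'=-\omega\,wV(V-V_0)\quad\text{on }\Omega .
\end{equation}

\emph{Step 1: the extrema of $r$.} Let $J$ be a component of $\Omega$, and say $r>0$ on $J$. The function $r$ vanishes at the finite ends of $J$, and by Lemma~\ref{L:tails} it decreases strictly towards the infinite ends. So it is not constant on $J$, and it attains its maximum at some $x_J\in J$, where $W(x_J)=0$.

By \eqref{eq:W}, $V$ is not identically zero on $J$. We may view \eqref{eq:V} as a linear homogeneous equation with continuous coefficients, one of which is $\omega(V-V_0)$. Hence the zeros of $V$ in $J$ are simple. In particular, $V>0$ for $|x|>T$.

We also have
\begin{equation}\label{eq:neg}
V(x_J)<0 .
\end{equation}
Otherwise $V$ would be positive immediately to the right or immediately to the left of $x_J$. By \eqref{eq:W}, $r$ would exceed $r(x_J)$ on that side.

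\emph{Step 2: the case $V_0\le0$.} We work on $]T,\infty[$, where $(wV')'\le-\omega wV^2<0$. By Lemma~\ref{L:tails},
\[
w'/w=2F-mG\le(2-m(\lambda-1))F\le0 .
\]
If $wV'\le0$ at some point, then eventually $wV'\le-\delta<0$, and so $V'\le-\delta/w(T)$. This contradicts $V>0$. Hence $V'>0$, and $w(x)V'(x)\ge\omega\int_x^\infty wV^2$. As $|r|^{-m}$ is nondecreasing, we get
\[
f^2(x)V'(x)\ge\omega\int_x^\infty(f'')^2 .
\]
Since $|f'|$ decreases to $0$, the Cauchy--Schwarz inequality gives
\[
\tfrac14f'(x)^4=\Big(\int_x^\infty|f'|f''\Big)^2\le|f'(x)|f(x)\int_x^\infty(f'')^2 .
\]
Therefore $V'\ge\omega|F|^3/4$. Since $V$ increases, we also have $f'(x)^2=2\int_x^\infty Vf|f'|\ge V(x)f^2(x)$. Thus $V'\ge\omega V^{3/2}/4$, that is, $(V^{-1/2})'\le-\omega/8$. No positive function satisfies this on $]T,\infty[$.

\emph{Step 3: the case $V_0>0$.} By \eqref{eq:wV}, $wV'$ decreases on every interval contained in $\Omega\cap\{V<0\}$. Let $J$ be a component of $\Omega$, and suppose first that $V'(x_J)\ge0$. Using \eqref{eq:neg}, let $]z,x_J]$ be the largest interval of this form in $J$ on which $V<0$. On this interval $V'\ge0$, so $V\le V(x_J)<0$. Since $V>0$ in the tails, $z$ is finite. By continuity $V(z)<0$, so $z$ must be the left end of $J$. If $V'(x_J)<0$, the same argument applies to the right of $x_J$.

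Each component $J$ thus selects one of its finite ends $z$, which is a zero of $r$, such that $V$ is negative and nondecreasing as one moves from $z$ to $x_J$. There is one more component than there are zeros. Hence some zero $z$ is selected by both of the adjacent components.

After a reflection we may assume that $f'(z)\le0$. Let $J$ be the component to the right of $z$, and say $a>0$ on $J$. On $]z,x_J]$ we have $V<0$ and $V'\ge0$, and therefore $f'<0$. The function $y=-ff'$ is nonnegative and $C^1$ on $[z,x_J]$. On $]z,x_J]$ it satisfies
\[
y'=-(f')^2-Vf^2,\qquad y''=4Vy-V'f^2 .
\]
The Wronskian $U=a'y-ay'$ is continuous on $[z,x_J]$, and
\[
U(z)=a'(z)y(z)\ge0,\qquad U'=a\big[(\lambda-4)Vy+V'f^2\big]\ge0 .
\]
So $U(x_J)\ge0$. But $r'(x_J)=0$ means that $a'=aF$ at $x_J$, whence $U(x_J)=(aVf^2)(x_J)<0$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

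We first describe the models and tunings that can beat $n^{-4/5}$.

\begin{lemma}\label{L:first}
Assume (A1)--(A3) and $\liminf n^{4/5}\MW[r_n]=0$. Then the model is spectral, $\alpha\le1/5$, $\max\{\tau,\rho\}\le1$, and
\begin{equation}\label{eq:match}
1-\tau=\lambda(1-\rho).
\end{equation}
\end{lemma}

\begin{proof}
We work along a subsequence on which $n^{4/5}\MW[r_n]\to0$. Lemma~\ref{L:lower} gives $n^{-1/5}=o(h_n)$, so that $\alpha\le1/5$. It then gives $\varepsilon_n=o(h_n^2)$, and $\int b_n\phi=o(h_n^2)$ for every $\phi\in C_c^\infty$. By Lemma~\ref{L:weights} we deduce that $\tau,\rho\le1$, that $M_n(4)+N_n(4)=o(h_n^2)$, and that $h_n^2=O(M_n(2))$. Dividing \eqref{eq:b4} by $M_n(2)$, we obtain
\[
\int a''\phi-\frac{N_n(2)}{M_n(2)}\int rf''\phi\to0\qquad\text{for all }\phi\in C_c^\infty .
\]
As $a$ is integrable and nonzero, there is a $\phi$ with $\int a''\phi\ne0$. Hence $N_n(2)/M_n(2)$ tends to some $\lambda\in\,]0,\infty[$, and $a''=\lambda rf''$. Finally, $h_n^2/M_n(2)\to1-\tau$ and $h_n^2/N_n(2)\to1-\rho$, which gives \eqref{eq:match}.
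\end{proof}

Suppose now that $n^{8/9}\MW[r_n]\to0$ along a subsequence, and work along it. Lemma~\ref{L:first} applies, and $\lambda>1$ by Lemma~\ref{L:tails}. Lemma~\ref{L:lower} gives $n^{-1/9}=o(h_n)$, and then $\varepsilon_n=o(h_n^4)$ and $\int b_n\phi=o(h_n^4)$. By Lemma~\ref{L:weights} we must have $\rho\le1/2$. From \eqref{eq:match} we get $0\le\tau<\rho\le1/2$ and $\lambda\le2$. Lemma~\ref{L:weights} also gives $h_n^4=O(N_n(4))$ and
\[
\frac{M_n(4)}{N_n(4)}\to t=\frac{1-2\rho}{1-2\tau}\ge0 .
\]
The function $(1-2s)/(1-s)^2=1-s^2/(1-s)^2$ is strictly decreasing on $[0,1/2]$. Together with \eqref{eq:match}, this shows that
\begin{equation}\label{eq:t}
\lambda t\le\lambda^2t<1 .
\end{equation}

Set $u=rf''=a''/\lambda$. Dividing \eqref{eq:b4} by $\mu_4N_n(4)/24$, we find numbers $\kappa_n$, independent of $\phi$, such that
\[
\kappa_n\int u\phi+\lambda t\int u\phi''-\int f''(r\phi)''\to0 .
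\]
Since $u\not\equiv0$, the sequence $\kappa_n$ has a finite limit $\kappa$, and
\begin{equation}\label{eq:weak}
\int f''(r\phi)''-\lambda t\int u\phi''=\kappa\int u\phi\qquad\text{for all }\phi\in C_c^\infty .
\end{equation}
On $\Omega=\{r\neq0\}$, this says that, in the sense of distributions,
\[
\big((1-\lambda t)u'-2Gu\big)'=(\kappa-r''/r)u .
\]
The right side is continuous, $G$ is $C^1$, and $1-\lambda t>0$. Hence $u$ is $C^1$, and then $C^2$, on $\Omega$. So $V=u/a$ is $C^2$ on $\Omega$, the functions $f$ and $a$ are $C^4$ there, and \eqref{eq:weak} becomes $rf^{(4)}-ta^{(4)}=\kappa rf''$. We divide by $a$ and use
\[
f^{(4)}/f=V''+2FV'+V^2,\qquad a^{(4)}/a=\lambda V''+2\lambda(F+G)V'+\lambda^2V^2 .
\]
The result is equation \eqref{eq:V}, with
\[
m=\frac{2\lambda t}{1-\lambda t},\qquad\omega=\frac{1-\lambda^2t}{1-\lambda t},\qquad V_0=\frac\kappa{1-\lambda^2t}.
\]
By \eqref{eq:t} we have $m\ge0$ and $2-m(\lambda-1)=2\omega>0$. As $\lambda\le2$, this contradicts Lemma~\ref{L:rigid}.\qed

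\subsection{Proof of Theorem~\ref{th:exp}}

In Part 1, the lower bound is contained in Lemma~\ref{L:first}. The upper bound follows from Lemma~\ref{L:upper} with $\beta_0=\gamma_0=1$ and $\alpha=1/5$.

Now let the model be spectral, so that $\lambda>1$. Theorem~\ref{th:lower} gives $e^*\le8/9$. A tuning whose exponent exceeds $4/5$ satisfies \eqref{eq:match}. Since $\tau\ge0$, we get $\rho\ge1-1/\lambda>0$, and $\gamma_0=2\alpha/\rho$ is finite. By Lemmas~\ref{L:weights} and~\ref{L:lower}, the exponent of this tuning is at most
\[
\min\Big\{1-\alpha,\frac{4\alpha}\rho\Big\}\le\frac4{4+\rho}\le\frac{4\lambda}{5\lambda-1}.
\]

Conversely, let $\rho\in\,]1-1/\lambda,1[$, and set $\tau=1-\lambda(1-\rho)\in\,]0,\rho[$. Apply Lemma~\ref{L:upper} with $\gamma_0=2\alpha/\rho$ and $\beta_0=2\alpha/\tau$. The leading term of \eqref{eq:up2} then vanishes.

If $\lambda<2$, choose $\rho<1/2$ and $\alpha=1/9$. Then $\gamma_0>4/9$, so $b_n=O(n^{-4/9})$, and \eqref{eq:up1} gives $\MW[r_n]=O(n^{-8/9})$.

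If $\lambda\ge2$, then $\rho>1/2$, and we choose $\alpha=\rho/(4+\rho)$. In this case $\gamma_0<4\alpha$ and $2\gamma_0+\alpha=1$. So $b_n=O(n^{-\gamma_0})$ and $\MW[r_n]=O(n^{-4/(4+\rho)}\log n)$. It remains to let $\rho$ decrease to $1-1/\lambda$.\qed

\subsection{Proof of Proposition~\ref{prop:design}}

Set $\theta=1/(\lambda-1)>3/2$ and $\nu=\sqrt{\theta(\theta+1)}$. Where $r\ne0$, equation \eqref{eq:SL} reads $f''=2\theta Gf'+\theta(r''/r)f$, with $G=r'/r$. The substitution $f=|r|^\theta g$ turns it into
\begin{equation}\label{eq:g}
g''=\nu^2G^2g .
\end{equation}
On a bounded component of $\{r\ne0\}$, take the solution with $g=1$ and $g'=0$ at the midpoint. On each of the two unbounded components, take the solution that equals $e^{-\nu|x|}$ for large $|x|$. Solutions of \eqref{eq:g} are convex as long as they are positive. So each of the chosen solutions is positive and is bounded away from $0$ near the finite ends of its component.

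Near a zero $z$ of $r$ we have $G=1/(x-z)$. On each side of $z$, therefore, $g=A|x-z|^{-\theta}+B|x-z|^{\theta+1}$ with $A>0$, and $|r|^\theta g$ has the form $A'+B'|x-z|^{2\theta+1}$ with $A'>0$. Going from right to left, multiply the solutions by positive constants so that the two values of $A'$ agree at each zero.

The resulting function is positive. It is $C^4$ because $2\theta+1>4$, and it satisfies \eqref{eq:SL} on $\R$ by continuity. On each tail it is a multiple of $e^{-(\theta+\nu)|x|}$. After normalization it has all the required properties.\qed

\subsection{Proof of Theorem~\ref{th:example}}

For this tuning, $\tau=2/9$, $\rho=1/4$ and $\gamma_0=8/9>4/9$. Since $(1-\tau)/(1-\rho)=28/27$, Part 1 follows from Lemma~\ref{L:upper} and Theorem~\ref{th:lower}.

For Part 2, we first compare the designs of two models $r$ and $r_*$ of $\mathcal M$. All the constants below are uniform over $\mathcal M$. Let $g$ and $g_*$ be the corresponding solutions of \eqref{eq:g} on $]0,\infty[$. On $[2,\infty[$ they equal a fixed function. They are decreasing, so $g,g_*\ge c$ on $]0,2]$. By Gronwall's inequality and \eqref{eq:g}, their derivatives of orders $0,\ldots,4$ are bounded on $[1,2]$.

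Set $\ell=\log(r/r_*)$, which is supported in $[1,2]$. The Wronskian $Z=g'g_*-gg_*'$ vanishes on $[2,\infty[$ and satisfies
\[
Z'=\nu^2\,\ell'\,(G+G_*)gg_* .
\]
An integration by parts gives $|Z(x)|\le C(|\ell(x)|+\|\ell\|_1)$. Since $(g/g_*)'=Z/g_*^2$, we obtain $|g/g_*-1|\le C\|\ell\|_1$ on $]0,\infty[$. The same bound holds with $g$ and $g_*$ exchanged. On $]-\infty,0]$ the ratio of the two designs is constant. After normalization we find
\begin{equation}\label{eq:stab}
c\le\frac{f^{[r]}}{f^{[r_*]}}\le C,\qquad\Big|\frac{f^{[r]}(x)}{f^{[r_*]}(x)}-1\Big|\le C\big(|r(x)-r_*(x)|+\|r-r_*\|_2\big).
\end{equation}

On each of $]-\infty,0]$, $[0,1]$ and $[2,\infty[$, the design $f^{[r]}$ is a combination, with bounded coefficients, of at most two fixed functions that have four bounded derivatives. So the bounds in (A4) are uniform over $\mathcal M$. By \eqref{eq:stab}, so is the inequality $\E f_n\ge cf$. Lemma~\ref{L:upper} therefore holds uniformly, and $\sup_{\mathcal M}\MW[r_n]=O(n^{-8/9})$.

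For the lower bound, we bound the Kullback divergence between the designs by their $\chi^2$ divergence. By \eqref{eq:stab}, the Kullback divergence between the laws of the sample under $r$ and under $r_*$ is then at most $Cn\|r-r_*\|_2^2$. Fix a nonzero $\psi\in C_c^\infty(]0,1[)$ whose derivatives of orders $0,\ldots,4$ are bounded by $\eta$. Let $L=\lceil n^{1/9}\rceil$, and consider the models of $\mathcal M$ with regression functions
\[
\bar r(x)+L^{-4}\sum_{j=0}^{L-1}s_j\psi\big(L(x-1)-j\big),\qquad s\in\{0,1\}^L .
\]
Two of them that differ in one coordinate are at squared $L^2$ distance $L^{-9}\|\psi\|_2^2$. Their divergence is thus at most a constant $C_1$. In this situation Assouad's lemma \citep[Theorem 2.12]{Tsy09} states that every estimator of $s$ has a maximal expected Hamming loss of at least $Le^{-C_1}/4$. Given $\widehat r$, choose on each of the $L$ subintervals the value of $s_j$ that is nearer to $\widehat r$ in $L^2$. Each error costs at least $L^{-9}\|\psi\|_2^2/4$ in squared distance. Since $f^{[r]}\ge c$ on $[1,2]$, we conclude that $\sup_{\mathcal M}\MW[\widehat r\,]\ge cL^{-8}$.\qed

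\subsection{Proof of Proposition~\ref{prop:const}}

\emph{Part 1.} We may assume that $\Delta_*>0$, and we work along a subsequence on which $n^{4/5}\MW[r_n]$ has a finite limit. By Lemma~\ref{L:lower}, $h_n\ge cn^{-1/5}$ and $\varepsilon_n=O(h_n^2)$.

Set $L_n=M_n(2)+N_n(2)$. By Lemma~\ref{L:weights}, either $\tau,\rho<1$ and $\varepsilon_n=o(h_n^2)$, or $h_n^2=o(L_n)$. In both cases $\varepsilon_n=o(L_n)$. Pass to a further subsequence on which $M_n(2)/L_n\to s\in[0,1]$. By \eqref{eq:b2} and Fatou's lemma,
\[
\liminf L_n^{-2}\int\frac{b_n^2f^3}{\E f_n^2}\ge\frac{\mu_2^2}4\int\big(sa''-(1-s)rf''\big)^2f .
\]
The last integral is at least $s^2\Delta_*$, and it equals $I_3$ if $s=0$, so it is positive. By \eqref{eq:point}, $L_n=O(n^{-2/5})=O(h_n^2)$. Lemma~\ref{L:weights} then shows that $\tau,\rho<1$ and $h_n\asymp n^{-1/5}$. Hence $\alpha=1/5$ and $\beta_0>2/5$. By \eqref{eq:var}, $\beta_0$ is finite, and $v=\beta_0^2/(2\beta_0-4/5)$. Altogether,
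\[
\MW[r_n]\ge(1+o(1))\Big[\frac{\mu_2^2\,\beta_0^2\,\Delta_*}{4(\beta_0-2/5)^2}\,h_n^4+\frac{\beta_0^2}{2(\beta_0-2/5)}\,\frac{R(K)\Sigma}{nh_n}\Big].
\]
The minimum of the bracket over $h_n$ is
\[
\tfrac54\,2^{-4/5}\beta_0^2(\beta_0-2/5)^{-6/5}\,\Theta(K)\Sigma^{4/5}\Delta_*^{1/5}n^{-4/5}.
\]
As in \citet{Sla16}, this is smallest at $\beta_0=1$, which proves Part 1. Inequality \eqref{eq:point} also holds for $\widetilde r_n$, with all the weights equal to $1/n$ and all the bandwidths equal to $h_n$. Fatou's lemma then gives \eqref{eq:NW}.

\emph{Part 2.} By \eqref{eq:up2}, $b_n=\frac56\mu_2h_n^2(a''-\lambda rf'')+o(h_n^2)$ uniformly in $x$. Since $\gamma_0>2/5$, Riemann sums give, for each $x$,
\begin{align*}
\limsup nh_n\Var D_n&\le R(K)f\int_0^1\big[\sigma^2+r^2(1-\gamma_0t^{\gamma_0-1})^2\big]t^{1/5}dt\\
&=\tfrac56R(K)f\,(\sigma^2+d\,r^2).
\end{align*}
The variable $f_n(x)$ is a sum of independent nonnegative terms whose second moments add up to $O(n^{-4/5})$. Chernoff's bound, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, shows that $\mathbb P(f_n(x)<(1-\delta)f(x))=O(\exp(-cn^{4/5}))$ for fixed $x$ and $\delta>0$. With \eqref{eq:cond}, this gives
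\[
\limsup n^{4/5}f^2\E(r_n-r)^2\le\limsup n^{4/5}\E D_n^2 .
\]
By \eqref{eq:up1}, $n^{4/5}f^3\E(r_n-r)^2\le Cf$, so we may integrate in $x$. We get
\[
\limsup n^{4/5}\MW[r_n]\le\frac{25}{36}\mu_2^2\Delta(\lambda)h_1^4+\frac{5R(K)}{6h_1}(\Sigma+d\,I_5).
\]
Minimizing over $h_1$ completes the proof.\qed

\subsection{Proofs of Corollaries~\ref{cor:four} and~\ref{cor:normal}}

Suppose that one of the four estimators satisfies $\liminf n^{4/5}\MW[r_n]=0$. Lemma~\ref{L:first} gives $\alpha\le1/5$, so $\gamma_0\ge4/5$ and $\rho<1$. As $\lambda>1$, relation \eqref{eq:match} forces $\gamma_0<\beta_0$. This holds only for \texttt{Recursive 3}, which proves Corollary~\ref{cor:four}.

For the normal design, \eqref{eq:SL} reads $a''=\lambda(x^2-1)a$. In the variable $y=\lambda^{1/4}x$, this is the harmonic oscillator equation $-a_{yy}+y^2a=\sqrt\lambda\,a$. It has a nonzero square integrable solution exactly when $\sqrt\lambda=2j+1$ for an integer $j\ge0$, and that solution is a multiple of $H_j(y)e^{-y^2/2}$. The case $j=0$ gives a constant $r$. Corollary~\ref{cor:normal} now follows from Theorem~\ref{th:exp} with $\lambda=(2j+1)^2$.\qed

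\end{document}
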